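# Counting over Sliding Windows: A Threshold at Failure Probability One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to estimate the number of 1's among the last $N$ bits of a stream, with relative error $\epsilon\in[N^{-1/4},1/2]$, when each individual query may fail with probability $\delta$. For small constant $\delta$, the $O(\frac1\epsilon\log^2N)$ bits used by Datar, Gionis, Indyk, and Motwani are known to be optimal up to a constant factor. We show that, for fixed $0<\delta<1/2$ and $\log\frac1\epsilon=o(\log N)$, the optimum is
$$(1-2\delta+o(1))\,\frac{\log^2N}{2\log\frac{1+\epsilon}{1-\epsilon}}$$
bits. For fixed $1/2\le\delta<1$, it falls to $\Theta(\frac1\epsilon\log N\log\log N)$. The smaller bound is also tight, for every fixed $0<\delta<1$, if the algorithm may report two estimates of which only one must be accurate. Deterministic algorithms gain at most a constant factor from a second estimate. The sharp lower bound comes from an inequality for rational functions with interlacing zeros and poles. It also shows that comparing two $n$-bit integers with one public-coin message and error $\delta\le1/2$ takes $(1-2\delta)n\pm O(\log n)$ bits.

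**Key words.** data streams, sliding windows, lower bounds, randomized algorithms, communication complexity

## 1. Introduction

A sliding window counter must account for elements that leave the window after it has stopped storing them. The exponential histogram (EH) of Datar, Gionis, Indyk, and Motwani [6] does this by remembering the arrival times of $O(\frac1\epsilon\log N)$ selected 1's, at $\log N$ bits each. Their lower bound shows that this cost is unavoidable if every answer must be accurate.

We ask how much of each arrival time is needed when an individual answer may be wrong. It turns out that $O(\log\log N)$ bits per arrival time suffice to narrow the answer to two candidates. All of the remaining memory goes to choosing between them, and its price is linear in the advantage over a coin toss. We prove matching lower bounds for both costs.

### 1.1. Model and related work

Logarithms are base 2. Throughout, $N$ is sufficiently large, $N^{-1/4}\le\epsilon\le1/2$, and
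$$\rho=\frac{1+\epsilon}{1-\epsilon},\qquad \theta=\max\{1-2\delta,0\}.$$
Note that $\rho\le3$ and $2\epsilon\le\ln\rho\le3\epsilon$. A number is *accurate* for a count $c$ if it lies in $[(1-\epsilon)c,(1+\epsilon)c]$.

**Problem 1** (BasicCounting with $L$ estimates). *After each bit of a stream, output at most $L$ numbers. For every fixed stream and instant, with probability at least $1-\delta$, one of them must be accurate for the number of 1's among the last $N$ bits.*

Let $S_L=S_L(N,\epsilon,\delta)$ be the least worst-case number of bits that an algorithm must carry from one arrival to the next. Our algorithms pay for their clock and random seed. Our lower bounds hold even if a clock and an unlimited random string are free.

This per-query guarantee is standard for $L=1$; see, for example, [8]. The Monte Carlo bound of [6, Theorem 4] also assumes $\delta<1/2$, but its proof treats a run as correct only if all of its answers are accurate. Our algorithms therefore do not conflict with it.

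Gibbons and Tirthapura [9] obtained the memory bound of [6] with constant worst-case update time. Ben Basat et al. [3] studied additive error. Section 5.1 of [6] reduces the memory to $O(\frac1\epsilon\log N\log\log N)$ by letting the window length be wrong by a factor of two. Our windows have their exact length.

Per-query lower bounds of order $\frac1\epsilon\log^2N$ were proved by Braverman et al. [4] for distinct elements, and by Feng, Swartworth, and Woodruff [8] in a setting that includes counting. They fix the success probability at $2/3$ and $9/10$, respectively, and reduce from many copies of Greater-Than. The usual bound for that problem, by augmented indexing [11], has the factor $1-H_2(\delta)$, where $H_2$ is the binary entropy. This factor is about $0.08$ at $\delta=1/3$ and is quadratic in $1-2\delta$ near $1/2$. We replace it by the correct factor $1-2\delta$. We know of no earlier tight bounds for counting with $\delta\ge1/2$ or with several estimates.

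Several ingredients come from elsewhere. The search that returns two candidate ranks is a streaming version of the static probabilistic trie of Belazzougui et al. [2]. Keeping extra information only at heavy dyadic intervals follows the quantile summaries of [12, 5]. The layout of our hard streams follows [6, 4]. Lemma 3 is a discrete relative of Zygmund's theorem on the exponential integrability of conjugate functions [14], proved with rational functions in the spirit of Loomis [10]. Srinivasan and Yehudayoff [13] earlier used the Hilbert matrix to find the discrepancy of Greater-Than. Theorem 6 hides a scale, as does [1], and uses a standard multiscale variance argument, as in [7].

### 1.2. Summary of results

Our main result concerns a single estimate.

**Theorem 1.**

(a) *If $0<\delta<1/2$ is fixed and $\log\frac1\epsilon=o(\log N)$, then*
$$S_1=(1-2\delta+o(1))\frac{\log^2N}{2\log\rho}.$$

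(b) *Fix $\delta_0<1$. Uniformly for $0\le\delta\le\delta_0$,*
$$S_1=\Theta\!\left(\frac{\log N}{\epsilon}\,\bigl(\theta\log N+\log\log N\bigr)\right).$$

With two or more estimates, the threshold at $1/2$ disappears.

**Theorem 2.** *Fix $\delta_0<1$. Uniformly for $0\le\delta\le\delta_0$ and $2\le L\le\min\{1/\epsilon,\log\log N\}$,*
$$S_L=\Theta\!\left(\frac{\log N}{\epsilon L}\,\min\Bigl\{\log N,\ \log\log N+\log\frac1\delta\Bigr\}\right),$$
*where $\log(1/0)=\infty$.*

Section 2 gives the algorithms, and section 3 proves the lower bounds. Section 4 extends the results to sums of polynomially bounded integers. Section 5 treats Greater-Than.

## 2. Algorithms for BasicCounting

Let $w=\lceil\log N\rceil$. Time starts at 0, and earlier positions are regarded as 0's. A *node of level $d$*, for $0\le d\le w$, is a time interval $[j2^d,(j+1)2^d)$. Nodes of level $w$ are *epochs*, and the *offset* of a time is its residue modulo $2^w$. The window always begins in the current or the previous epoch.

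We use the buckets of the EH, with an integer parameter $K\ge1$. Each new 1 forms a bucket of size 1. Whenever $K+2$ buckets have the same size, the oldest two of them are merged. The *marker* of a bucket is the arrival time of its newest 1. We drop a bucket when its marker is older than the previous epoch. These operations preserve the following invariant of [6].

**Invariant 1.** *Bucket sizes are powers of two and do not decrease from newest to oldest. Each size occurs at most $K+1$ times, and each power of two below the largest size occurs at least $K$ times.*

There are thus $M=O(Kw)$ buckets. Number them from newest to oldest, and call their sizes $C_1,\dots,C_M$. The *rank* of marker $i$ is $r_i=1+\sum_{j<i}C_j$, and we put $r_0=0$. Invariant 1 gives $K(C_i-1)\le r_i-1$, which implies the following fact.

**Fact 1.** *Suppose that the window begins at time $y$ and contains exactly $\iota$ markers. Its count $c$ satisfies $r_\iota\le c\le(1+\frac1K)r_\iota$. Also, $r_i-1\le(1+\frac1K)r_{i-1}$ for $1\le i\le M$.*

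We will also use the fact that $(1+\epsilon)r$ is accurate for every $c\in[r,\rho r]$.

### 2.1. Finding two candidates

We keep the offsets of the current time and the newest marker exactly. For the buckets we keep only a *shape*, consisting of:

- the size of each bucket;
- which of the two epochs contains its marker;
- for each two consecutive markers, the level of the smallest node containing both, or $w+1$ if there is none.

The shape takes $O(M\log w)$ bits. When a marker is created, the new level is computed from the two exact offsets. When a marker between two others is deleted, its two adjacent levels are replaced by their maximum.

The shape determines which markers share a node at each level. We can therefore refer to a node by its level and one of its markers, without knowing its position in time.

A *leaf* is a level-0 node containing a marker. A *joint* is a node with markers in both halves. There are at most $2M$ leaves and joints. We call them *stored nodes*; section 2.2 will store some further nodes that contain markers. The smallest node containing any nonempty set of markers in one epoch is a leaf or a joint. Hence the stored nodes of an epoch form a tree under inclusion. A joint has one child in each half, and that child contains all the markers of the half. Any other internal node has one child, which contains all its markers.

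Choose a hash function $h$ from $w$ bits to $t$ bits under which distinct inputs collide with probability $2^{-t}$. A random binary Toeplitz matrix does this with $w+t-1$ seed bits. The *fingerprint* of a node is the hash of the offset of its first position.

Each stored node has a fixed-length record containing its fingerprint. Records are kept in an order determined by the shape, so no pointers are needed. A node can become a leaf or joint only when it contains the current time, and then its record can be computed.

**Algorithm Search.** Let $y$ be the first position of the window.

1. If the epoch of $y$ has no markers, read $\iota$ from the shape. Otherwise, start at the root of that epoch's tree.
2. Let the current node $u$ contain markers $i,\dots,j$. Compare its fingerprint with that of the node of the same level containing $y$. If they differ, *exit at $u$* with candidates $i-1$ and $j$.
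3. If $u$ is a leaf, return $j$. If it is a joint, use the appropriate bit of $y$ to select a child. Otherwise, move to its only child. Return to step 2.

Consider first the *ideal search*, which tests $y\in u$ exactly. It maintains $i-1\le\iota\le j$. If it exits at $u$, then $y$ is before or after all the markers of $u$, so $\iota\in\{i-1,j\}$. If it reaches a leaf containing $y$, then $\iota=j$.

The ideal search does not depend on the random seed. The actual search follows it unless there is a collision at its one exit node. Thus the two agree with probability at least $1-2^{-t}$.

For $L$ estimates, take $K=\lceil2/(\epsilon L)\rceil$ and $t=\lceil\log\frac1\delta\rceil$. Then $1+1/K\le\rho^{\lfloor L/2\rfloor}$. For the rank $r$ of each candidate, output $(1+\epsilon)\rho^er$ for $0\le e<\lfloor L/2\rfloor$. By Fact 1, one output is accurate whenever the search succeeds. Alternatively, we can keep all markers exactly and never fail. This proves the following theorem.

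**Theorem 3.** *For $2\le L\le1/\epsilon$ and $0\le\delta<1$,*
$$S_L=O\!\left(\frac{\log N}{\epsilon L}\min\Bigl\{\log N,\ \log\log N+\log\frac1\delta\Bigr\}\right).$$

### 2.2. Choosing between the candidates

To select one candidate, we must learn on which side of the exit node $y$ lies.

**Lemma 1.** *For integers $0\le a\le P$ and $t\ge1$, a $P$-bit integer $x$ has a randomized sketch of $a+t$ bits with the following property. Given the sketch, its $O(P+t)$-bit seed, and any fixed $P$-bit integer $y\ne x$, one can decide whether $y<x$ with error at most $\frac12(1-a/P)+2^{-t}$.*

*Proof.* Choose a uniformly random bit position $p$. Take $a$ consecutive positions going downward from $p$, wrapping around to the most significant position if necessary. Let $J_1$ be the positions taken before wrapping and $J_2$ those taken afterward. Store these bits of $x$, along with a $t$-bit hash of its bits above $p$.

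If $x$ and $y$ differ in $J_2$, decide by the highest difference there. Otherwise, if their hashes agree and they differ in $J_1$, decide by the highest difference there. In all other cases, toss a coin.

The highest position where $x$ and $y$ differ lies in $J_1\cup J_2$ with probability $a/P$, and then the answer is correct. If it lies elsewhere, we toss the coin unless a hash collision occurs. ∎

Sketching every marker would give the right order of magnitude. For the right constant, we must skip unnecessary comparisons and avoid storing common prefixes repeatedly.

Assume $K\ge2/\epsilon$, and put $\sigma=\rho/(1+1/K)^2$. Then $\ln\sigma\ge\epsilon$. A node containing markers $i,\dots,j$ is *heavy* if
$$r_j>\sigma(r_i-1).$$
Heaviness is determined by the shape, and every ancestor of a heavy node is heavy.

Fix $1\le P\le w$, and write offsets in base $2^P$, with digit 0 least significant. In addition to leaves and joints, store all heavy nodes whose levels are multiples of $P$. To the record of each stored node of level $d$, add the sketch of digit $\lfloor d/P\rfloor$ of its first offset. All sketches use one seed.

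These records can be maintained. In a node that does not contain the current time, markers can only disappear, and the ranks of the survivors increase equally. Since $\sigma>1$, neither change can make the node heavy. Every newly stored node therefore still contains the current time.

To answer a query, run Search. If it determines $\iota$, output $(1+\epsilon)r_\iota$. Otherwise it exits at a node $u$ of level $d$, containing markers $i,\dots,j$. We describe and justify the answer assuming that the search was ideal.

*Case 1 ($u$ is not heavy).* By Fact 1,
$$r_{i-1}\le c\le(1+\tfrac1K)r_j\le(1+\tfrac1K)^2\sigma r_{i-1}=\rho r_{i-1}.$$
We output $(1+\epsilon)r_{i-1}$, which is accurate.

*Case 2 ($u$ is heavy).* Let $e=\lfloor d/P\rfloor$. The ancestor of $u$ at level $\min\{(e+1)P,w\}$ contains $y$, because it is either the epoch or a stored node that the search has passed. Thus the offsets of $y$ and $\min u$ agree above digit $e$. Since $y\notin u$, they differ in digit $e$. We compare these digits using the sketch. If $y<\min u$, then $\iota=j$; otherwise $\iota=i-1$. We output $(1+\epsilon)r_\iota$ for the value of $\iota$ indicated by the sketch.

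Suppose $1/P\le\delta\le1/2$, and set $a=\lceil\theta P\rceil+1\le P$ and $t=\lceil\log w\rceil+2$. The total failure probability is at most
$$\tfrac12(1-a/P)+2^{1-t}\le\delta-\frac1{2P}+\frac1{2w}\le\delta.$$

It remains to count the records. Suppose that level $d$ has $H_d\ge1$ heavy nodes. From each to the next older one, the largest rank grows by a factor of more than $\sigma$. If the oldest contains markers $i,\dots,j$, then $r_j\ge\sigma^{H_d-1}$. That node contains at least $r_j-r_i+1$ ones, so
$$(1-1/\sigma)r_j<r_j-r_i+1\le2^d.\tag{1}$$
Using $\sigma/(\sigma-1)\le2/\epsilon$ and $\sigma\le4$, we get $H_d\le(d+\log(8/\epsilon))/\log\sigma$. Summing over multiples of $P$, the number of additional records is
$$H\le\frac{w+P}{P}\cdot\frac{w/2+\log(8/\epsilon)}{\log\sigma}.\tag{2}$$
The total memory, including the shape, clock, and seeds, is at most
$$O(w)+(2M+H)\bigl(\theta P+O(\log w)\bigr).\tag{3}$$

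With $K=\lceil2/\epsilon\rceil$ and $P=w$, both $M$ and $H$ are $O(w/\epsilon)$. With $K=\lceil w^{1/4}/\epsilon\rceil$ and $P=\lceil\sqrt w\rceil$, we have $\log\sigma=(1-o(1))\log\rho$, and the contribution of $M$ to (3) is $O(w^{7/4}/\epsilon)$. These two choices give the two parts of the next theorem.

**Theorem 4.** *For $1/4\le\delta\le1/2$,*
$$S_1=O\!\left(\tfrac1\epsilon\log N\,(\theta\log N+\log\log N)\right).$$
*For fixed $0<\delta<1/2$ and $\log\frac1\epsilon=o(\log N)$,*
$$S_1\le(\theta+o(1))\frac{\log^2N}{2\log\rho}.$$

## 3. Lower bounds

We begin with the bound that matches the leading constant.

**Theorem 5.** *Let $\delta\le1/2$ and $m=\lceil\log N/\log\rho\rceil$. Then*
$$S_1\ge(1-2\delta)\frac{\log^2(N/(8m))}{2\log\rho}-m\log(4+2\ln N).$$

All of our lower bounds follow one plan. We give a score to the future answers of the algorithm. Any fixed collection of answers scores poorly on a random input, whereas a correct algorithm scores well. It must therefore have many collections of answers to choose from.

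Fix $L$ and $\delta$. A *gadget* of length $n$ and height $k$ consists of a random variable $X$ with finitely many values and, for each value $x$, a nondecreasing function
$$g_x:\{0,\dots,n-1\}\to\{0,\dots,k\}.$$
A *table* $F$ assigns to each $y\in\{0,\dots,n-1\}$ a subset of $\{0,\dots,k\}$ of size at most $L$. A random table, jointly distributed with $X$, is *valid* if
$$\Pr[g_x(y)\in F(y)\mid X=x]\ge1-\delta\quad\text{for all }x,y.$$
The gadget has *value* $v$ if there is a positive score $\Phi(F,x)$ with two properties:

- **S1.** $\mathbb E\,\Phi(F,X)\le1$ for every fixed table $F$.
- **S2.** $\mathbb E\log\Phi(F,X)\ge v$ for every valid random table $F$.

Define counts $c_0=0$ and $c_j=\lfloor\rho c_{j-1}\rfloor+1$. No number is accurate for two of these counts. By induction,
$$c_j\le\frac{\rho^j-1}{\rho-1},\qquad c_j-c_{j-1}\le\rho^{j-1}.\tag{4}$$

**Lemma 2.** *Suppose that $T$ gadgets of height $k$ have lengths $n_j$ and values $v_j$, and that*
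$$\sum_{j=1}^T(n_j+1)(c_{jk}-c_{(j-1)k})\le N.$$
*Then $S_L\ge\sum_jv_j$.*

*Proof.* Draw their variables $X_1,\dots,X_T$ independently. Among the first $N$ stream positions, lay out $T$ blocks, numbered from newest to oldest. Block $j$ has slots $0,\dots,n_j$, also numbered from newest to oldest, each of length $c_{jk}-c_{(j-1)k}$.

Let $g$ be the function selected by $X_j$, extended by $g(-1)=0$ and $g(n_j)=k$. Put
$$c_{(j-1)k+g(y)}-c_{(j-1)k+g(y-1)}$$
ones in slot $y$. All other positions, including all later arrivals, are 0's.

For $y<n_j$, consider the instant when the window begins at the oldest position of slot $y$. The count is then $c_{(j-1)k+g(y)}$. Let $F_j(y)$ contain those $a\in\{0,\dots,k\}$ for which some output at that instant is accurate for $c_{(j-1)k+a}$. Then $F_j$ is a valid random table.

Suppose that the algorithm uses $s$ bits, and fix its random string. Its state $z$ after $N$ arrivals determines all the tables; call them $F_j^z$. Positivity, independence, and S1 give
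$$\mathbb E\prod_j\Phi_j(F_j,X_j)\le\sum_z\prod_j\mathbb E\,\Phi_j(F_j^z,X_j)\le2^s.$$
Average over the random string. Jensen's inequality and S2 now give
$$s\ge\sum_j\mathbb E\log\Phi_j(F_j,X_j)\ge\sum_jv_j.\qquad∎$$

The next lemma is the source of the factor $1-2\delta$.

**Lemma 3.** *Let $L=1$, $\delta\le1/2$, and $U\ge2$. Let $X$ be uniform on $\{0,\dots,U-1\}$. For $0\le y<U-1$, let $g_x(y)$ be 1 if $y\ge x$ and 0 otherwise. This gadget has value*
$$(1-2\delta)(\log U-2)-\log(4+2\ln U).$$

*Proof.* For a table $F$, let $A=\{y:F(y)=\{1\}\}$. With $\mathrm i=\sqrt{-1}$, define
$$R_A(z)=\prod_{y\in A}\frac{y+1-z}{y-z},\qquad\Phi(F,x)=\frac{|R_A(x+\mathrm i)|}{4+2\ln U}.$$

We first prove S1. Split $A$ into maximal runs $\{a_j,\dots,b_j-1\}$, so that $a_1<b_1<a_2<b_2<\cdots$. Cancellation and partial fractions give
$$R_A(z)=\prod_j\frac{b_j-z}{a_j-z}=1+\sum_j\frac{\alpha_j}{a_j-z},\qquad
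\alpha_j=(b_j-a_j)\prod_{l\ne j}\frac{b_l-a_j}{a_l-a_j}.$$
Because the zeros and poles interlace, every $\alpha_j$ is positive. Comparing coefficients of $1/z$ at infinity gives $\sum_j\alpha_j=|A|<U$. Moreover,
$$\sum_{x=0}^{U-1}\frac1{|a_j-x-\mathrm i|}\le1+2\sum_{u=1}^{U}\frac1u\le3+2\ln U.$$
The triangle inequality yields $\mathbb E|R_A(X+\mathrm i)|\le4+2\ln U$, which is S1.

For S2, put $\psi(u)=\frac12\log(1+u^2)$. Then
$$\log|R_A(x+\mathrm i)|=\sum_{y\in A}\bigl(\psi(y+1-x)-\psi(y-x)\bigr).$$
The possible summands with $y\ge x$ are positive and telescope to $\psi(U-1-x)$. Those with $y<x$ are negative and telescope to $-\psi(x)$. For a valid table, conditional on $X=x$, each positive summand is present with probability at least $1-\delta$. Each negative summand is present with probability at most $\delta$. Hence
$$\mathbb E\bigl[\log|R_A(x+\mathrm i)|\bigm|X=x\bigr]\ge(1-\delta)\psi(U-1-x)-\delta\psi(x).$$
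By symmetry, the right side averages to $(1-2\delta)\,\mathbb E\psi(X)$. Finally,
$$\mathbb E\psi(X)\ge\frac{\log((U-1)!)}U\ge\log U-\log e-\frac{\log U}U\ge\log U-2.\qquad∎$$

*Proof of Theorem 5.* Put $B=N/m$. For each $j\ge1$ with $\rho^{j-1}\le B/8$, use Lemma 3 with $U_j=\lfloor B/\rho^{j-1}\rfloor$. There are at most $m$ such gadgets, and by (4) each occupies at most $B$ positions. Thus Lemma 2 applies with $k=1$. We have
$$\log U_j-2\ge\log(B/8)-(j-1)\log\rho.$$
Comparison with an integral shows that the right sides sum to at least $\log^2(B/8)/(2\log\rho)$. ∎

### 3.1. The cost of finding the candidates

Theorem 5 gives nothing when $\delta\ge1/2$ or $L\ge2$. For these cases we use scores that take only two values.

**Lemma 4.** *Consider a gadget of length $n\le\sqrt N$ and height $k\le\frac18\log N$, with some pairs $(F,x)$ designated good. Suppose that $(F,X)$ is good with probability at most $q\le1$ for each fixed table, and with probability at least $\beta$ for each valid random table. Then*
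$$S_L\ge\frac{\log N}{8k\log\rho}\left(\beta\log\frac1q-1\right).$$

*Proof.* Give good pairs score $1/(2q)$ and all other pairs score $1/2$. The gadget then has value $\beta\log(1/q)-1$, which we may assume is positive. Take
$$T=\left\lfloor\frac{\log N}{4k\log\rho}\right\rfloor\ge\frac{\log N}{8k\log\rho}$$
copies. By (4), $c_{Tk}\le N^{1/4}/(2\epsilon)\le\sqrt N/2$. So $(n+1)c_{Tk}\le N$, and Lemma 2 applies. ∎

The algorithm of section 2 spends $\log\log N$ bits on the scale of each gap between markers. We now show that a cost of this order is necessary for any constant probability of success.

**Theorem 6.** *Fix $\delta_0<1$. For $\delta\le\delta_0$ and $1\le L\le\log\log N$,*
$$S_L=\Omega\!\left(\frac{\log N\log\log N}{\epsilon L}\right).$$

*Proof.* Set
$$p=1-\delta_0,\qquad Q=\lceil4L/p\rceil,\qquad D=\left\lfloor\frac{\log N}{2\log Q}\right\rfloor,\qquad n=Q^D.$$
Recursively divide $\{0,\dots,n-1\}$ into $Q$ equal intervals. Choose a depth uniformly from $\{0,\dots,D-1\}$, and then a uniform interval $I$ at that depth. This interval is the random variable of the gadget. Call its children $I_0,\dots,I_{Q-1}$, in increasing order. Let $g_I$ equal 0 before $I$, equal $a$ on $I_a$, and equal $Q-1$ after $I$.

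Call $(F,I)$ good if $g_I(y)\in F(y)$ for at least a $p/2$ fraction of the $y\in I$. For a valid table, this fraction has expectation at least $p$. The pair is therefore good with probability at least $p/2$.

Now fix $F$. For an interval $J$, let $\mu_J\in[0,1]^Q$ be the average over $y\in J$ of the indicator vector of $F(y)$. Both its coordinate sum and its squared Euclidean norm are at most $L$. Define
$$\Delta(I)=\frac1Q\sum_a\|\mu_{I_a}-\mu_I\|^2=\frac1Q\sum_a\|\mu_{I_a}\|^2-\|\mu_I\|^2.$$
The averages of the last expression telescope over the $D$ depths, so $\mathbb E\Delta(I)\le L/D$. By Cauchy–Schwarz, the fraction of $y\in I$ with $g_I(y)\in F(y)$ is
$$\frac1Q\sum_a\mu_{I_a}(a)\le\frac1Q\sum_a\mu_I(a)+\sqrt{\Delta(I)}\le\frac p4+\sqrt{\Delta(I)}.$$
A good pair thus has $\Delta(I)\ge p^2/16$. By Markov's inequality, this has probability at most $q=16L/(p^2D)$.

Here $\log(1/q)=(1-o(1))\log\log N$, and the height is $Q-1\le4L/p$. Apply Lemma 4 with $\beta=p/2$. ∎

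The last bound shows that the cost of the fingerprints is necessary as well.

**Theorem 7.** *Let $Z=\min\{\sqrt N,1/(2\delta)\}$. If $\log Z\ge24L$, then*
$$S_L=\Omega\!\left(\frac{\log N\log Z}{\epsilon L}\right).$$

*Proof.* Let $Q=\lfloor Z^{1/(2L)}\rfloor$ and $n=Q^{2L}\le Z$. Write the numbers below $n$ with $2L$ digits in base $Q$, and let $X$ be uniform among them. For $y<x$, let $g_x(y)$ be the length of the longest common prefix of $x$ and $y$. For $y\ge x$, let $g_x(y)=2L$. This function is nondecreasing.

Call $(F,x)$ good if $g_x(y)\in F(y)$ for every $y$. For a valid table, the pair is good with probability at least $1-n\delta\ge1/2$.

Fix $F$, and let $G$ be the set of its good values $x$. For $y\in G$, call digit $j+1$ from the left *free* if some smaller $x\in G$ shares exactly $j$ leading digits with $y$. In that case $j=g_x(y)\in F(y)$, so $y$ has at most $L$ free digits. Every other digit of $y$ is the smallest one that follows the preceding prefix in any member of $G$.

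Thus the positions and values of its free digits determine $y$. It follows that $|G|\le2^{2L}Q^L$, and we may take $q=(4/Q)^L$. Finally,
$$\frac12\log\frac1q-1\ge\frac{\log Z}4-\frac{3L}2-1\ge\frac{\log Z}8.$$
Apply Lemma 4 with $k=2L$ and $\beta=1/2$. ∎

*Proof of Theorems 1 and 2.* Theorems 4 and 5 give Theorem 1(a).

For the upper bound in Theorem 1(b), use exact markers if $\delta<1/4$. Otherwise, use Theorem 4 with failure probability $\min\{\delta,1/2\}$.

For the lower bound, Theorem 6 supplies the $\log\log N$ term. It also shows that the term subtracted in Theorem 5 is $O(S_1)$. Since $\log(N/(8m))\ge\frac12\log N$, Theorem 5 then gives $S_1=\Omega(\frac\theta\epsilon\log^2N)$.

The upper bound in Theorem 2 is Theorem 3. The lower bound follows from Theorems 6 and 7. If the hypothesis of Theorem 7 fails, then $\log Z<24\log\log N$, and Theorem 6 alone suffices. ∎

## 4. From bits to integers

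In the Sum problem, the elements lie in $\{0,\dots,R\}$, and we estimate the sum of the last $N$ of them. We assume $1\le R\le N^{O(1)}$.

For the algorithms, treat a value $v$ as $v$ simultaneous 1's, as in [6]. A leaf may now contain several markers, which Search already permits. We still have $M=O(Kw)$. The right side of (1) becomes $R2^d$, so $w/2$ in (2) becomes $w/2+\log R$. The rest of the analysis is unchanged.

All the lower bounds for bits remain valid. To obtain the sharp constant, we shorten the slots in the proof of Theorem 5. A slot of block $j$ now needs only
$$\lceil(c_j-c_{j-1})/R\rceil\le\ell_j:=2\max\{1,\rho^{j-1}/R\}$$
positions. Put $m=\lceil\log(NR)/\log\rho\rceil$, $B=N/m$, and $b=\log(B/16)$. For each $j$ with $\rho^{j-1}\le RB/16$, take $U_j=\lfloor B/\ell_j\rfloor$. There are at most $m$ blocks, each of length at most $B$, and
$$\log U_j-2\ge\min\{b,\ b+\log R-(j-1)\log\rho\}.$$
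These quantities sum to at least $(b\log R+b^2/2)/\log\rho$. We obtain the following theorem.

**Theorem 8.** *For Sum with $1\le R\le N^{O(1)}$, Theorems 1(b) and 2 hold unchanged. Under the hypotheses of Theorem 1(a), the optimal memory is*
$$(1-2\delta+o(1))\frac{\log N\,(\log N+2\log R)}{2\log\rho}.$$

## 5. An application to communication

In one-way Greater-Than, Alice and Bob hold $n$-bit integers $x$ and $y$ and share random coins. Alice sends one message, and Bob must decide whether $x>y$ with error at most $\delta$ on every input.

**Theorem 9.** *Uniformly for $0\le\delta\le1/2$, the optimal message length differs from $(1-2\delta)n$ by at most $\log n+O(1)$.*

*Proof.* Bob's answers, complemented, form a valid table for Lemma 3 with $U=2^n$. For fixed coins, an $s$-bit message selects one of at most $2^s$ tables. The last paragraph of the proof of Lemma 2 therefore gives
$$s\ge(1-2\delta)(n-2)-\log(4+2n\ln2).$$

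For the upper bound, compare the distinct integers $2x$ and $2y+1$ using Lemma 1. Take $P=n+1$, $a=\lceil\theta P\rceil+1$, and $t=\lceil\log P\rceil+1$. If $a\le P$, the error is at most $\delta$, and the message has $a+t\le\theta n+\log n+O(1)$ bits. If $a>P$, then $n\le\theta n+O(1)$, and Alice sends $x$. ∎

## 6. Conclusion

Under a per-query guarantee, the $\frac1\epsilon\log^2N$ bound for sliding window counting can be improved asymptotically when the required advantage over a coin toss vanishes, or when a second estimate is allowed. In both cases, $\frac1\epsilon\log N\log\log N$ is the limit for constant success probability. We have not determined the leading constant for $\delta\ge1/2$ or for several estimates. The dependence on the success probability as it tends to zero also remains open.
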